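# Worst-Case Tail Probabilities of Newton's Recursive Estimate, Optimal Weights and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martin and Tokdar [13] showed that Newton's recursive estimate of a possibly mis-specified mixture attains, almost surely in the limit, the smallest Kullback-Leibler divergence available in the model. We study the probability $P_n(\varepsilon)$ that it misses this minimum by more than a fixed $\varepsilon$ after $n$ iid observations. Under their second-moment condition on likelihood ratios, with a positive initial density and without compactness or continuity, we prove a finite-sample exponential inequality that implies their theorem. For weights $w_n\sim an^{-\gamma}$, $0<\gamma<1$, it gives $P_n(\varepsilon)\le\exp\{-(\varepsilon-o(1))/w_n\}$. For $w_n\sim a/n$ we obtain $P_n(\varepsilon)\le\exp\{-n^{1-e^{-\varepsilon}-o(1)}\}$ under a weaker moment condition. Both exponents are best possible in the worst case over models. We also show that the best worst-case tail achievable by a fixed nonsummable weight sequence, tuned to $\varepsilon$, is $\exp\{-ne^{-(A_\varepsilon+o(1))\sqrt{\log n}}\}$, where $A_\varepsilon^2=-2\log(1-e^{-\varepsilon})$. The bounds are applied to data-driven choices of the ordering and of the support.

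## 1 Introduction

A mixture model is seldom exactly correct, so an estimate is best judged against the closest mixture that the model contains. Let $X,X_1,X_2,\ldots$ be iid with density $m$ with respect to a $\sigma$-finite measure $\nu$. We model $m$ by

$$m_G(x)=\int_\Theta p(x|\theta)\,G(d\theta),$$

where $p(x|\theta)$ is a known, jointly measurable family of densities and $G$ is a mixing distribution. Newton [15] gave the following one-pass method of fitting this model, now also called predictive recursion.

**Recursive Algorithm.** Fix a probability measure $F_0$ on $\Theta$ and nonrandom weights $w_i\in(0,1)$. With $m_i=m_{F_i}$, set

$$F_i(d\theta)=\Big\{1-w_i+w_i\frac{p(X_i|\theta)}{m_{i-1}(X_i)}\Big\}F_{i-1}(d\theta),\qquad i\ge1. \tag{1.1}$$

For a correct model, consistency was proved by Ghosh and Tokdar [6], Martin and Ghosh [12] and Tokdar, *et al.* [17]. Martin and Tokdar [13, Theorem 3.5] allowed the model to be wrong. Let $K_n=K(m,m_n)$ be the Kullback-Leibler (KL) divergence and $K^*$ its infimum over the model. Under conditions A1–A4, recalled in Section 3, they showed that

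$$\Delta_n:=K_n-K^*\to0\quad\text{a.s.} \tag{1.2}$$

Later work has supplied rates and relaxed the conditions. Put $W_n=w_1+\cdots+w_n$. Martin and Tokdar [14] proved $W_n\Delta_n\to0$ under further assumptions, including $\sum_nW_nw_n^2<\infty$; see [3, 4] for recent uses of this rate and [11] for finite mixtures. Dixit and Martin [2] proved (1.2) under a weaker moment condition, for compact $\Theta$ and $w_n=a/(n+1)$ with $a<2/9$.

These results describe a typical run. They say little about how unlikely a bad run is, which matters as soon as the data are used to choose among many runs. General concentration and large deviation results for stochastic approximation [1, 5, 7] concern finite-dimensional iterates, and they assume strong stability or treat paths over a bounded time window. The recursion (1.1) is infinite-dimensional, and every point mass is a fixed point. The closest precedent is the work of Woodroofe [18] and of Komlós and Révész [8] on the scalar Robbins-Monro process, where steps of order $1/n$ can produce stretched exponential tails. We know of no earlier exponential inequality for $\Delta_n$ in general mixtures.

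To preview the results, define

$$P_n(\varepsilon)=\mathsf P(\Delta_n>\varepsilon),\qquad \beta_\varepsilon=1-e^{-\varepsilon},\qquad A_\varepsilon=\sqrt{2\log(1/\beta_\varepsilon)},$$

and, for $0<\beta<1$,

$$v_n(\beta)=\min\Big\{\frac{1+W_n-W_i}{w_i}:\ i\le n,\ W_i\ge\beta W_n\Big\}.$$

The upper bounds below hold for large $n$ in every model satisfying the moment condition A4. The lower bounds hold in suitable correctly specified two-component models.

- If $\sum w_n=\infty$ and $\sum w_n^2<\infty$, then $P_n(\varepsilon)\le e^{-cv_n(\beta)}$ for each $\beta<\beta_\varepsilon$. This implies (1.2). If the weights are also nonincreasing, there is a lower bound $e^{-Cv_n(\beta)}$ for each $\beta\in(\beta_\varepsilon,1)$.
- If $w_n\sim an^{-\gamma}$ with $0<\gamma<1$, then $\limsup w_n\log P_n(\varepsilon)\le-\varepsilon$. The constant cannot be improved.
- If $w_n\sim a/n$, then $P_n(\varepsilon)\le e^{-n^\beta}$ for each $\beta<\beta_\varepsilon$, and the threshold $\beta_\varepsilon$ cannot be raised. Here the moment condition of [2] suffices.
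- Suitable weights give $P_n(\varepsilon)\le\exp\{-ne^{-A\sqrt{\log n}}\}$ for each $A>A_\varepsilon$. For $A<A_\varepsilon$, there is a model in which every nonsummable weight sequence violates this bound infinitely often.

Section 2 identifies $K^*$. Section 3 proves the finite-sample inequality and the upper bounds. Lower bounds and optimal weights are treated in Section 4, two applications in Section 5, and limitations in Section 6.

## 2 Kullback-Leibler projections

We assume throughout that $K(m,m_0)<\infty$. Nothing is lost, since otherwise each of the moment conditions used below makes $K(m,m_G)$ infinite for every $G$.

The recursion never leaves the support of $F_0$, so (1.2) tacitly requires $F_0$ to cover the model. We make this explicit by defining

$$K^*=\inf\{K(m,m_G):\ G\text{ a probability measure},\ K(G,F_0)<\infty\}. \tag{2.1}$$

**Proposition 2.1.** *We have $K(m,m_H)\ge K^*$ for every probability measure $H\ll F_0$. If $\Theta$ is a separable metric space and $\theta\mapsto p(x|\theta)$ is bounded and continuous for $\nu$-a.e. $x$, the same holds for every $H$ carried by the support of $F_0$.*

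*Proof.* In both cases there are probability measures $H_j$ with bounded $F_0$-densities such that $m_{H_j}\to m_H$ $\nu$-a.e. In the first case, truncate $dH/dF_0$ and renormalize. In the second, approximate $H$ weakly by finitely supported measures, and approximate each point mass by $F_0$ conditioned on a small ball.

For $\eta\in(0,1)$ let $G_j=(1-\eta)H_j+\eta F_0$. Then $\log(m/m_{G_j})\le\log(m/m_0)-\log\eta$, so the reverse Fatou lemma gives

$$K^*\le\limsup_jK(m,m_{G_j})\le K(m,m_H)-\log(1-\eta).$$

Let $\eta\to0$. □

Thus $\Delta_n\ge0$. Moreover, $K^*$ is the infimum considered in [13] whenever the initial density is positive a.e., or the kernel is as in the proposition and $F_0$ has full support. We never need the infimum to be attained.

Put $\Lambda_n=-\sum_{i\le n}\log(1-w_i)$. Since $F_i\ge(1-w_i)F_{i-1}$, we have for $j\le n$

$$F_n\ge e^{\Lambda_j-\Lambda_n}F_j,\qquad K_n\le K_j+\Lambda_n-\Lambda_j,\qquad K(G,F_n)\le K(G,F_0)+\Lambda_n. \tag{2.2}$$

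To reach the exponent $\beta_\varepsilon$ we shall compare the estimate with measures of mass less than one. For a measure $G$ of mass $|G|\in(0,1]$ and a probability measure $F$ with $G\ll F$, define

$$L(G)=\int m\log\frac m{m_G}\,d\nu+|G|-1,\qquad D(G,F)=\int\log\frac{dG}{dF}\,dG-|G|+1.$$

Both are nonnegative and convex in $G$, and $D(F,F)=0$. If $|G|=1$ and $0<z\le1$, then

$$L(zG)=K(m,m_G)+z-1-\log z,\qquad D(zG,F)\le zK(G,F)+1. \tag{2.3}$$

## 3 Deviations of the recursive estimate

The conditions of [13] are the following.

**A1.** $\sum_nw_n=\infty$ and $\sum_nw_n^2<\infty$.

**A2.** The class of mixing densities is weakly compact.

**A3.** The kernel is bounded and continuous in $\theta$, for $\nu$-a.e. $x$.

**A4.** $\mathsf E\{p(X|\theta)/p(X|\theta')\}^2\le B$ for all $\theta,\theta'$, where $1\le B<\infty$.

We shall not use A2 or A3. For weights of order $1/n$, we can also replace A4 by the condition of Dixit and Martin [2]:

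**A4⁻.** $\mathsf E\{p(X|\theta)/m_0(X)\}^2\le B$ for all $\theta$, where $1\le B<\infty$.

For $|G|\le1=|F|$, Jensen's inequality gives $m_G^2\le\int p^2\,dG$ and $m_F^{-2}\le\int p^{-2}\,dF$. Hence A4 implies

$$\mathsf E\{m_G(X)/m_F(X)\}^2\le B. \tag{3.1}$$

In particular A4 implies A4⁻, and A4⁻ implies (3.1) for $F=F_0$.

We begin with two properties of the decreasing function $\varphi_h(y)=h\{e^{(1-y)/h}-1\}$.

**Lemma 3.1.** *For $h\ge2$ and $y>0$,*

$$\varphi_h(y)+1-1/y\le0\qquad\text{and}\qquad\varphi_h(y)+\log y\le e^{-h}y^2.$$

*Proof.* The first claim follows from $e^{(1-y)/h}\le(1/y)^{1/h}\le1+(1/y-1)/h$.

For the second, let $\psi(y)=\varphi_h(y)+\log y$. Its derivative has the sign of the convex function $(y-1)/h-\log y$. So $\psi$ increases to $\psi(1)=0$, then decreases, then increases. At $M=e^{h/2}$ we have $(M-1)/h\ge(e-1)/2>\log2$, and therefore $\psi(M)=h\{e^{-(M-1)/h}-1/2\}<0$. Thus $\psi\le0$ on $(0,M]$. For $y>M$, $\psi(y)\le\psi(M)+\log(y/M)\le(y/M)^2$. □

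The next two lemmas concern a single update. Fix $w\in(0,1/2]$, a probability measure $F$ and a measure $G$ with $0<|G|\le1$, such that $L(F)$, $L(G)$ and $D(G,F)$ are finite. Let $\ell_\theta(x)=p(x|\theta)/m_F(x)$, and let $F^+$ be the update of $F$ with weight $w$ and observation $X$. Define

$$S=\frac{L(F^+)-L(F)}w,\qquad Y=\frac{D(G,F^+)-D(G,F)}w+1-|G|.$$

By (1.1),

$$Y=1-|G|-\frac1w\int\log\{1+w(\ell_\theta(X)-1)\}\,G(d\theta), \tag{3.2}$$

which is a.s. finite. Both proofs use the inequality

$$\log(1+y)\ge y-y^2,\qquad y\ge-1/2. \tag{3.3}$$

The first lemma is an exponential version of the almost-supermartingale property of $K_n$ used in [13, 17].

**Lemma 3.2.** *We always have $S\le2$. Under* A4, *$\log\mathsf Ee^S\le2Bw$.*

*Proof.* The first claim follows from $F^+\ge(1-w)F$. For the second, let $\Pi(d\theta)=\ell_\theta(X)F(d\theta)$, a probability measure, and let $g(\theta)=\mathsf E\ell_\theta(X)$. Then

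$$\frac{m_{F^+}(x)}{m_F(x)}=\int\{1+w(\ell_\theta(x)-1)\}\,\Pi(d\theta).$$

By (3.1), $\int(\ell_\theta-1)^2m\,d\nu\le B+1\le2B$. Jensen's inequality and (3.3) therefore give $S\le\int(1-g)\,d\Pi+2Bw$. Using Jensen's inequality again, and then $ge^{1-g}\le1$,

$$\mathsf Ee^S\le e^{2Bw}\,\mathsf E\int e^{1-g}\,d\Pi=e^{2Bw}\int ge^{1-g}\,dF\le e^{2Bw}.\qquad\square$$

**Lemma 3.3.** *Let $\bar m\ge m_F$ be a measurable function with $\mathsf E\{p(X|\theta)/\bar m(X)\}^2\le\bar B$ for all $\theta$, where $\bar B\ge1$. Then, for $h\ge2$,*

$$h\log\mathsf Ee^{Y/h}\le\int\varphi_h(m_G/\bar m)\,m\,d\nu+5\bar Bw.$$

*Proof.* Put $\bar\ell_\theta=p(X|\theta)/\bar m(X)$ and $\bar\rho=m_G(X)/\bar m(X)$. Let $Q=\int(\bar\ell_\theta-1)^2G(d\theta)$, so that $\mathsf EQ\le2\bar B$. Replacing $\ell_\theta(X)$ by $\bar\ell_\theta$ in (3.2) defines a variable $\bar Y\ge Y$. By (3.3),

$$\bar Y\le1-\bar\rho+wQ\qquad\text{and}\qquad\bar Y\le1-|G|-\frac{|G|}w\log(1-w)\le\frac32.$$

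The first bound gives $e^{(1-\bar\rho)/h}\ge e^{\bar Y/h}(1-wQ/h)$. Combined with the second, this yields

$$h(e^{\bar Y/h}-1)\le\varphi_h(\bar\rho)+e^{3/4}wQ.$$

Take expectations, and use $\log y\le y-1$ and $2e^{3/4}<5$. □

We now combine the two divergences in one Lyapunov function. The divergence from a fixed mixing distribution was used for this recursion in [6, 12], and in the regret analysis of Orseau, *et al.* [16]. Here the comparison measure moves towards the iterates. That device for controlling a last iterate is due to Zamani and Glineur [19], and was carried over to stochastic gradient methods by Liu and Zhou [10].

Fix integers $0\le k<n$ with $w_i\le1/2$ for $k<i\le n$. Fix also $U>0$, $h\ge2$, and a probability measure $G$ with $K(G,F_0)$ and $K(m,m_G)$ finite. Set

$$u_i=U+W_n-W_i,\qquad d=K(G,F_0)+\Lambda_k,\qquad z=\frac{u_k}{u_k+d}.$$

Let $G_k=zG$ and, for $k<i\le n$,

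$$G_i=(1-\alpha_i)G_{i-1}+\alpha_iF_{i-1},\qquad\alpha_i=\frac{w_i}{u_{i-1}}=1-\frac{u_i}{u_{i-1}}.$$

Then $G_i$ is measurable with respect to $\mathscr A_{i-1}=\sigma(X_1,\ldots,X_{i-1})$. Define

$$\Phi_i=\frac{(u_i-U)L(G_i)+UL(F_i)+D(G_i,F_i)}{u_i},\qquad k\le i\le n.$$

All terms are a.s. finite, by (2.2), convexity and (3.2). Let $S_i$ and $Y_i$ be the variables $S$ and $Y$ formed from $(G_i,F_{i-1},w_i,X_i)$. Finally, with $\rho_i=m_{G_i}/m_{i-1}\ge\alpha_i$ and $b_i=U/u_{i-1}\in(0,1)$, put

$$T_i=\int\{b_i\log\rho_i+(1-b_i)(1-1/\rho_i)\}\,m\,d\nu.$$

This is $\mathscr A_{i-1}$-measurable, and Lemma 3.1 shows that

$$\int\varphi_h(\rho_i)\,m\,d\nu+T_i\le b_ie^{-h}\int\rho_i^2\,m\,d\nu. \tag{3.4}$$

**Lemma 3.4.** *We have $K_n\le\Phi_n$,*

$$\Phi_k\le K(m,m_G)+\log\Big(1+\frac d{u_k}\Big)+\frac{1+U\Delta_k}{u_k}, \tag{3.5}$$

*and, for $k<i\le n$,*

$$\Phi_i-\Phi_{i-1}\le\frac{w_i}{u_i}(US_i+Y_i+T_i). \tag{3.6}$$

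*Proof.* The first claim holds because $u_n=U$ and $D\ge0$. By (2.2), (2.3) and $K(m,m_G)\ge K^*$,

$$\Phi_k\le K(m,m_G)+z-1-\log z+\frac{zd+1+U\Delta_k}{u_k}.$$

Since $z(1+d/u_k)=1$, this is (3.5).

For (3.6), convexity gives

$$(1-\alpha_i)D(G_{i-1},F_{i-1})\ge D(G_i,F_{i-1}).$$

Also $(1-\alpha_i)(G_{i-1}-G_i)=\alpha_i(G_i-F_{i-1})$. Applying $\log y\le y-1$ to $y=m_{G_{i-1}}/m_{G_i}$, we get

$$(1-\alpha_i)\{L(G_i)-L(G_{i-1})\}\le\alpha_iJ_i,\qquad J_i=1-|G_i|+\int(1-1/\rho_i)\,m\,d\nu.$$

Insert these two bounds in $u_i\Phi_{i-1}=(1-\alpha_i)u_{i-1}\Phi_{i-1}$. Since $\alpha_iU=w_ib_i$ and $\alpha_i(u_{i-1}-U)=w_i(1-b_i)$, the result is

$$u_i\Phi_{i-1}\ge(u_i-U+w_ib_i)L(G_i)+(U-w_ib_i)L(F_{i-1})+D(G_i,F_{i-1})-w_i(1-b_i)J_i.$$

Subtracting this from $u_i\Phi_i$ gives

$$\frac{u_i}{w_i}(\Phi_i-\Phi_{i-1})\le US_i+Y_i-1+|G_i|+b_i\{L(F_{i-1})-L(G_i)\}+(1-b_i)J_i.$$

As $L(F_{i-1})-L(G_i)=1-|G_i|+\int m\log\rho_i\,d\nu$, the right side equals $US_i+Y_i+T_i$. □

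**Lemma 3.5.** *Suppose that nonrandom numbers $s_i,s_i'$ satisfy, a.s. for $k<i\le n$,*

$$\log\mathsf E(e^{S_i}|\mathscr A_{i-1})\le s_i,\qquad h\log\mathsf E(e^{Y_i/h}|\mathscr A_{i-1})+T_i\le s_i'.$$

*Then, for each $t>0$, with probability at least $1-e^{-t}$,*

$$K_n\le\Phi_k+\sum_{i=k+1}^n\frac{w_i}{u_i}(Us_i+s_i')+t(U+h)\max_{k<i\le n}\frac{w_i}{u_i}.$$

*Proof.* Let $Z_i=U(S_i-s_i)+(Y_i+T_i-s_i')$. Hölder's inequality, with exponents $(U+h)/U$ and $(U+h)/h$, gives $\mathsf E(e^{Z_i/(U+h)}|\mathscr A_{i-1})\le1$. By Jensen's inequality, $\mathsf E(e^{\sigma Z_i}|\mathscr A_{i-1})\le1$ whenever $0\le\sigma\le1/(U+h)$. With $1/\lambda=(U+h)\max_iw_i/u_i$, successive conditioning gives

$$\mathsf E\exp\Big\{\lambda\sum_{i=k+1}^n\frac{w_i}{u_i}Z_i\Big\}\le1.$$

The claim follows from Markov's inequality and Lemma 3.4. □

We can now prove the finite-sample inequality. It has exponential confidence although A4 supplies only second moments.

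**Theorem 3.6.** *Assume* A4. *Let $0\le k<n$, with $w_i\le1/2$ for $k<i\le n$. Let $U>0$, $h\ge2$, $t>0$ and $u_i=U+W_n-W_i$. For each probability measure $G$ with $K(G,F_0)<\infty$, with probability at least $1-e^{-t}$,*

$$K_n\le K(m,m_G)+\log\Big(1+\frac{K(G,F_0)+\Lambda_k}{u_k}\Big)+\mathcal E+t(U+h)\max_{k<i\le n}\frac{w_i}{u_i}, \tag{3.7}$$

*where*

$$\mathcal E=\frac{1+U\log B}{u_k}+Be^{-h}+(2U+5)B\sum_{i=k+1}^n\frac{w_i^2}{u_i}.$$

*Proof.* By (3.1) and Jensen's inequality, the divergences of any two mixtures from $m$ differ by at most $\frac12\log B$. So $K(m,m_G)<\infty$ and $\Delta_k\le\log B$.

By Lemma 3.2 we may take $s_i=2Bw_i$. By Lemma 3.3 with $\bar m=m_{i-1}$, together with (3.1) and (3.4), we may take $s_i'=5Bw_i+b_iBe^{-h}$. Now apply Lemma 3.5 and (3.5), noting that

$$\sum_{i=k+1}^n\frac{w_ib_i}{u_i}=U\sum_{i=k+1}^n\Big(\frac1{u_i}-\frac1{u_{i-1}}\Big)\le1.\qquad\square$$

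**Theorem 3.7.** *Let $\varepsilon>0$ and $a>0$.*

(a) *Assume* A1 *and* A4, *and let $0<\beta<\beta_\varepsilon$. There is $c=c(B,\varepsilon,\beta)>0$ such that $P_n(\varepsilon)\le e^{-cv_n(\beta)}$ for all large $n$.*

(b) *Assume* A4 *and $w_n\sim an^{-\gamma}$ with $0<\gamma<1$. Then $\limsup_nw_n\log P_n(\varepsilon)\le-\varepsilon$.*

(c) *Assume* A4⁻ *and $w_n\sim a/n$, and let $0<\beta<\beta_\varepsilon$. Then $P_n(\varepsilon)\le e^{-n^\beta}$ for all large $n$.*

*Proof.* We first record two facts. For $\beta\in(0,1)$, let $k=k_n(\beta)$ be the largest index with $W_k<\beta W_n$, and let $w^*=\max_{k<i\le n}w_i$. In all three cases $w_n\to0$ and $W_n\to\infty$. Hence $k\to\infty$ and $\Lambda_k\sim W_k\sim\beta W_n$. If $U$ is bounded and $K(G,F_0)=o(W_n)$, then

$$u_k\sim(1-\beta)W_n,\qquad\log(1+d/u_k)\to-\log(1-\beta). \tag{3.8}$$

Next, if $w^*\le U$ then $w_i/u_i\le2w_i/u_{i-1}\le2\log(u_{i-1}/u_i)$, and so

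$$\sum_{i=k+1}^nw_i/u_i\le2\log(u_k/U). \tag{3.9}$$

(a) Let $4\eta=\varepsilon+\log(1-\beta)>0$. Choose $G$ as in (2.1) with $K(m,m_G)\le K^*+\eta$, and $h\ge2$ with $Be^{-h}\le\eta$. Take $k=k_n(\beta)$, $U=1$ and $t=\eta v_n(\beta)/(1+h)$. By A1, $\mathcal E\le\eta+o(1)$. By (3.8), the right side of (3.7) is at most $K^*+\varepsilon-\eta+o(1)$. This proves (a) with $c=\eta/(1+h)$.

(b) Fix $\eta\in(0,\varepsilon/4)$ and $U>0$. Choose $G$ and $h$ as in (a), and take $k=k_n(1-e^{-\eta})$. Then $k/n$ has a positive limit, so $w^*=O(w_n)$. By (3.9), $\mathcal E\le\eta+o(1)$.

Fix $x\in(0,1)$. For $k<i\le xn$ we have $u_i\to\infty$ uniformly, so $w_i/u_i=o(w_n)$. For $i>xn$ we have $w_i/u_i\le(x^{-\gamma}+o(1))w_n/U$. Letting $x\uparrow1$ shows that $\max_iw_i/u_i\le(1+o(1))w_n/U$.

With $t=(\varepsilon-4\eta)U/\{(U+h)w_n\}$, the right side of (3.7) is therefore at most $K^*+\varepsilon-\eta+o(1)$. Hence

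$$\limsup_nw_n\log P_n(\varepsilon)\le-(\varepsilon-4\eta)\frac U{U+h}.$$

Let $U\to\infty$ and then $\eta\to0$.

(c) Here we apply Lemma 3.5 directly. Fix $\beta'\in(\beta,\beta_\varepsilon)$, put $2\eta=\varepsilon+\log(1-\beta')$, and take $k=k_n(\beta')$. Since $W_n\sim a\log n$, we have $k=n^{\beta'+o(1)}$ and $w^*=n^{-\beta'+o(1)}$.

Choose $G$ as in (2.1) with $K(m,m_G)\le K^*+\eta$ and $G\ge\eta'F_0$ for some $\eta'>0$. This is possible by mixing a near-minimizer with $F_0$. Take $U=1/W_n$ and $h=W_n^2$. As $z\to1-\beta'$, for large $n$ and $k<i\le n$,

$$G_i\ge(u_i/u_k)zG\ge W_n^{-3}F_0.$$

Use Lemma 3.3 with $\bar m=\max(m_{i-1},W_n^{-8}m_0)$ and $\bar B=BW_n^{16}$. Then $m_{G_i}/\bar m\ge\min(\rho_i,W_n^5)$. Since $\varphi_h$ is decreasing and at least $-h$, and $W_n^5\ge1+h^2$ for large $n$,

$$\varphi_h(m_{G_i}/\bar m)\le\varphi_h(\rho_i)+he^{-h}.$$

Also $\int\rho_i^2m\,d\nu\le Be^{2\Lambda_n}$, by (2.2) and A4⁻. In view of Lemma 3.2 and (3.4), we may take $s_i=2$ and

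$$s_i'=he^{-h}+Be^{2\Lambda_n-h}+5BW_n^{16}w^*=o(1/W_n).$$

By (3.9), the sum in Lemma 3.5 is $O(W_n^{-1}\log W_n)$. For $t=n^\beta$, the last term there is at most $2n^\beta W_n^3w^*\to0$. Finally $U\Delta_k=O(1)$ by (2.2), so (3.5) and (3.8) give $\Phi_k\le K^*+\varepsilon-\eta+o(1)$, with a nonrandom remainder. This proves (c). □

The next corollary recovers the theorem of [13] without A2 and A3, and that of [2] without compactness or the restriction on $a$.

**Corollary 3.8.** *Under the assumptions of any one part of Theorem 3.7, $K_n\to K^*$ a.s.*

*Proof.* In (b) and (c) the bounds are summable in $n$.

In (a), fix $\varepsilon$ and $\beta<\beta_\varepsilon$, and let $n_j$ be the first index with $W_{n_j}\ge j\varepsilon$. Then $W_{n_j}<j\varepsilon+1$, so an interval of unit length contains $W_{n_j}$ for at most $1+2/\varepsilon$ values of $j$. Therefore

$$\sum_jv_{n_j}(\beta)^{-2}\le\sum_iw_i^2\sum_{j:\,n_j\ge i}(1+W_{n_j}-W_i)^{-2}<\infty.$$

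It follows that $\sum_jP_{n_j}(\varepsilon)<\infty$, so a.s. $\Delta_{n_j}\le\varepsilon$ for all large $j$. For large $j$ and $n_j\le n<n_{j+1}$, (2.2) gives $\Delta_n\le\Delta_{n_j}+2\varepsilon$. Hence $\limsup\Delta_n\le3\varepsilon$ a.s., and $\varepsilon$ was arbitrary. □

*Remark 3.9.* Theorem 3.6 also covers shrinking thresholds. In the setting of Theorem 3.7(b), suppose that the infimum in (2.1) is attained. Take $k$ fixed, $U=1$ and $h=t=2\log n$, and split the sum and the maximum in (3.7) at $i=n/2$. This gives $\Delta_n=O(n^{-\min(\gamma,1-\gamma)}\log^2n)$ a.s. The rate in [14] has no logarithmic factor, but requires $\gamma>2/3$.

## 4 Extensions: lower bounds and optimal weights

The bounds of Theorem 3.7 cannot be improved even for very small models. By a *Bernoulli model* we mean the following. The sample space and $\Theta$ are both $\{0,1\}$, $F_0$ is uniform, and $m(0)=q\in(0,1)$. For some $0<\delta<1<r$, the kernel is given by

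$$p(1|0)=\frac{1-\delta}{r-\delta},\qquad p(1|1)=r\,p(1|0).$$

Such a model is identifiable and satisfies A2–A4. Its likelihood ratio $R(x)=p(x|1)/p(x|0)$ has $R(0)=\delta$ and $R(1)=r$. With $\pi_n=F_n\{1\}$,

$$\Delta_n=\max_{[0,1]}\Gamma-\Gamma(\pi_n),\qquad\Gamma(\pi)=\mathsf E\log\{1-\pi+\pi R(X)\}.$$

The function $\Gamma$ is continuous and strictly concave, and $\Gamma(0)=0$. If its maximizer is interior, the model is correctly specified, because a Bernoulli log-likelihood is stationary in expectation only at the true success probability.

Let $y_i=\log\{\pi_i/(1-\pi_i)\}$, $R_i=R(X_i)$ and $M_i=1-\pi_{i-1}+\pi_{i-1}R_i$. Since $M_i-1$ and $R_i-1$ have the same sign, (1.1) gives

$$y_i-y_{i-1}=\log\Big\{1+\frac{w_i(R_i-1)}{(1-w_i)M_i+w_i}\Big\}\le w_i(R_i-1). \tag{4.1}$$

So a run of zeros pushes the log odds down, and they can recover only at a bounded speed.

**Lemma 4.1.** *Let $\beta_\varepsilon<\beta<1$. There are a correctly specified Bernoulli model and $\beta_0\in(0,\beta)$ with the following property. For any weights such that $P_n(\varepsilon)\to0$, there is $C_0>0$ such that $P_n(\varepsilon)\ge q^{i-j}/2$ whenever $0\le j\le i\le n$ and*

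$$W_i-W_j\ge C_0+\beta_0(W_n-W_j). \tag{4.2}$$

*Proof.* Choose $r$ with $e^\varepsilon<r<1/(1-\beta)$. Choose $\pi<1$ near one, and then $q$ near zero, so that

$$(1-q)\log(1-\pi+\pi r)+q\log(1-\pi)>\varepsilon.$$

Then $\max\Gamma>\varepsilon$ for every $\delta$. Take $\delta$ so small that $\Gamma(1)\le0$ and $\beta_0:=(r-1)/(r-\delta)<\beta$. The maximizer of $\Gamma$ is then interior, and there is $y^*>0$ such that $|y_n|\ge y^*$ implies $\Delta_n>\varepsilon$.

Since $P_j(\varepsilon)\to0$, we have $\mathsf P(y_j\le y^*)\ge1/2$ for large $j$. After enlarging $y^*$, this holds for all $j\ge0$. The event $\{y_j\le y^*,\ X_{j+1}=\cdots=X_i=0\}$ thus has probability at least $q^{i-j}/2$. On this event, (4.1) gives

$$\begin{aligned}y_n&\le y^*-(1-\delta)(W_i-W_j)+(r-1)(W_n-W_i)\\&=y^*-(r-\delta)\{W_i-W_j-\beta_0(W_n-W_j)\}.\end{aligned}$$

With $C_0=2y^*/(r-\delta)$, condition (4.2) forces $y_n\le-y^*$. □

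**Theorem 4.2.** *Let $\varepsilon>0$, $\beta_\varepsilon<\beta<1$ and $\eta>0$. Each of the following holds in some correctly specified Bernoulli model, chosen independently of the weights.*

(a) *For all nonincreasing weights satisfying* A1, *there is $C<\infty$ such that $P_n(\varepsilon)\ge e^{-Cv_n(\beta)}$ for all large $n$.*

(b) *If $w_n\sim an^{-\gamma}$ with $a>0$ and $0<\gamma<1$, then $\liminf_nw_n\log P_n(\varepsilon)\ge-\varepsilon-\eta$.*

(c) *If $w_n\sim a/n$ with $a>0$, then $P_n(\varepsilon)\ge e^{-n^\beta}$ for all large $n$.*

*Proof.* In each case $\Delta_n\to0$ a.s., by Corollary 3.8.

(a) Use the model of Lemma 4.1. Let $i$ attain the minimum defining $v_n(\beta)$, and put

$$N=\lceil(C_0+1)v_n(\beta)/(1-\beta_0)\rceil,\qquad j=\max(0,i-N).$$

If $j=0$, then (4.2) holds for large $n$ because $W_i\ge\beta W_n$. If $j>0$, monotonicity gives

$$(1-\beta_0)(W_i-W_j)\ge(1-\beta_0)Nw_i\ge(C_0+1)(1+W_n-W_i)\ge C_0+\beta_0(W_n-W_i),$$

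which is again (4.2). Thus $P_n(\varepsilon)\ge q^N/2$, and the claim follows since $v_n(\beta)\ge1$.

(b) For $0<\kappa<1/3$, take $q=1-\kappa$, $\delta=\kappa$ and $r=6e^{\varepsilon/\kappa}/\kappa$. Since $(1-\kappa)\log(1-\kappa)\ge-\kappa$,

$$\Gamma(\kappa)\ge\kappa\log(\kappa r)-\kappa>\varepsilon+\kappa\log2.$$

On the other hand, $\Gamma(\pi)\le\kappa\log2$ for $\pi\le1/r$. So $y_n\le-\log r$ implies $\Delta_n>\varepsilon$. Moreover,

$$\Gamma'(1/2)\le2\{\kappa-(1-\kappa)^2/(1+\kappa)\}<0.$$

The maximizer therefore lies in $(0,1/2)$, and $\mathsf P(y_j\le0)\to1$.

Let $\tau=(\log r)/(1-\kappa)$, and let $j$ be the largest index with $W_n-W_j\ge\tau$. Then $n-j\sim\tau/w_n$ and $j\to\infty$. If $y_j\le0$ and $X_{j+1}=\cdots=X_n=0$, then (4.1) gives $y_n\le-\log r$. Consequently

$$\liminf_nw_n\log P_n(\varepsilon)\ge\tau\log(1-\kappa)=\frac{\log(1-\kappa)}{1-\kappa}\Big(\frac\varepsilon\kappa+\log\frac6\kappa\Big).$$

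The right side tends to $-\varepsilon$ as $\kappa\to0$.

(c) Apply Lemma 4.1 with some $\beta'\in(\beta_\varepsilon,\beta)$ in place of $\beta$. For large $n$, (4.2) holds with $j=0$ and $i=k_n(\beta')+1=n^{\beta'+o(1)}$. □

The proof exhibits two kinds of failure. Slowly decaying weights are vulnerable to a short run at the end of the sample. Quickly decaying weights are vulnerable to a run at the beginning, which they do not forget in time. Balancing the two gives the best possible tail, and it is not exponential in $n$.

**Theorem 4.3.** *Fix $\varepsilon>0$ and consider the bound*

$$P_n(\varepsilon)\le\exp\{-ne^{-A\sqrt{\log n}}\}. \tag{4.3}$$

(a) *Let $w_n=n^{-1}e^{A_\varepsilon\sqrt{\log n}}$ for all large $n$. Under* A4, *for each $A>A_\varepsilon$, (4.3) holds for all large $n$.*

(b) *Let $0<A<A_\varepsilon$. There is a correctly specified Bernoulli model in which (4.3) fails for infinitely many $n$, for every sequence of weights in $(0,1)$ with $\sum_nw_n=\infty$.*

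*Proof.* (a) These weights are eventually decreasing and satisfy A1. Comparison with an integral gives

$$W_n\sim(2/A_\varepsilon)\sqrt{\log n}\;e^{A_\varepsilon\sqrt{\log n}}.$$

Let $\beta<\beta_\varepsilon$ and $k=k_n(\beta)$. From $W_k/W_n\to\beta$ we get $\sqrt{\log n}-\sqrt{\log k}\le A_\varepsilon^{-1}\log(1/\beta)+o(1)$. Hence

$$k\ge n\exp\{-(2A_\varepsilon^{-1}\log(1/\beta)+o(1))\sqrt{\log n}\}.$$

For $n/2<i\le n$ we have $1/w_i\ge(n/2)e^{-A_\varepsilon\sqrt{\log n}}$. For $k<i\le n/2$, since $iw_i\le nw_n$,

$$\frac{W_n-W_i}{w_i}\ge\frac{nw_n}{2w_i}\ge\frac i2\ge\frac k2.$$

So $v_n(\beta)\ge\frac12\min(k,\,ne^{-A_\varepsilon\sqrt{\log n}})$. As $\beta\uparrow\beta_\varepsilon$, the constant $2A_\varepsilon^{-1}\log(1/\beta)$ decreases to $A_\varepsilon$. The claim now follows from Theorem 3.7(a).

(b) Choose $\beta\in(\beta_\varepsilon,1)$ with $A^2<2\log(1/\beta)$, and take the model of Lemma 4.1. Put $V_n=ne^{-A\sqrt{\log n}}$, and suppose that (4.3) holds for all large $n$. Then the lemma applies. It gives $c>0$ such that, for large $n$, every pair $(j,i)$ satisfying (4.2) has $i-j>cV_n$.

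First take $i=n$. We see that a block of at most $cV_l$ consecutive indices ending at a large index $l$ has total weight below $C_0/(1-\beta_0)$. Since $V_l\ge V_n/2$ for $n/2\le l\le n$, the range $(n/2,n]$ splits into $O(n/V_n)$ such blocks. Hence $W_n-W_{\lfloor n/2\rfloor}=O(e^{A\sqrt{\log n}})$. Summing over $O(\log n)$ successive halvings gives

$$\log W_n\le(A+o(1))\sqrt{\log n}. \tag{4.4}$$

Next take $j=0$ and $i=n':=k_n(\beta)+1$. For large $n$ this pair satisfies (4.2), so $n'>cV_n$. Also $W_{n'}\le\beta W_n+1$. Given $0<\eta<\log(1/\beta)$, it follows that for all large $n$ we have $n'<n$ and

$$\sqrt{\log n}-\sqrt{\log n'}\le A/2+\eta,\qquad\log W_n-\log W_{n'}\ge\log(1/\beta)-\eta.$$

Put $\tau=\{\log(1/\beta)-\eta\}/(A/2+\eta)$. For large $n$, the value of $\log W_n-\tau\sqrt{\log n}$ is at least its value at $n'$. By induction this sequence is bounded below, and (4.4) forces $\tau\le A$. Letting $\eta\to0$ gives $2\log(1/\beta)\le A^2$, a contradiction. □

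*Remark 4.4.* Part (b) concerns one weight sequence used for all sample sizes, as in (1.2). If $n$ is known in advance, take $w_1=\cdots=w_n=T/n$, with $T$ a large constant depending on $\varepsilon$ and the model. Under A4, Theorem 3.6 with $k=0$ and $U=1$ then gives $P_n(\varepsilon)\le e^{-cn}$ for large $n$. A gap between known and unknown horizons also occurs, in a different form, for the error of gradient descent [9].

Stretched exponential tails are not peculiar to Bernoulli models.

**Example 4.5.** Take the setting of [13, Example 4.6] with known variance: $\Theta=[0,1]$, a $N(\theta,\sigma^2)$ kernel, uniform $F_0$ and $w_n=1/(n+1)$. Let $m$ be any mixture of this kernel, so that A4 holds and $K^*=0$. We claim that

$$P_n(\varepsilon)\ge\exp\{-n^{\beta+o(1)}\}$$

whenever $0<\varepsilon<K(m,p(\cdot|1))$ and $1-B^{-1/2}<\beta<1$.

By lower semicontinuity of the KL divergence, there is $\eta\in(0,1)$ such that $F(I)\le\eta$ implies $K(m,m_F)>\varepsilon$, where $I=[0,1-\eta)$. Let $k=\lceil n^\beta\rceil$. For $i\le k$ we have $F_{i-1}\ge F_0/k$. Comparing $I$ with $[1-\eta/2,1]$, we find that if $X_i\ge1$, the posterior mass of $I$ at step $i$ is at most

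$$(2k/\eta)\exp\{-\eta(X_i-1)/(2\sigma^2)\}.$$

This is at most $1/k$ when $X_i\ge C\log k$, for a suitable $C$. The event that $X_i\ge C\log k$ for all $i\le k$ has probability at least $\exp\{-O(k\log^2k)\}$, and on it $F_k(I)\le2/k$.

By (3.1), $\mathsf E\{F_i(I)|\mathscr A_{i-1}\}\le\{1+w_i(\sqrt B-1)\}F_{i-1}(I)$. So, on the same event,

$$\mathsf E\{F_n(I)|\mathscr A_k\}\le(2/k)(n/k)^{\sqrt B-1}\to0.$$

Markov's inequality proves the claim.

## 5 Applications

The tail bounds allow the data to choose among a rapidly growing number of runs. Almost sure convergence of each run separately does not justify such a choice.

### 5.1 Choosing the order of the data

Because $F_n$ depends on the order of the observations, it is usually computed for several permutations. For each $n$, take $N_n$ permutations of $\{1,\ldots,n\}$ independently of the data, with $N_n$ nonrandom. Let $\hat m_n$ be any convex combination of the resulting mixture densities. Its coefficients may depend on the data, so it can be the plain average or the run with the largest likelihood.

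**Corollary 5.1.** (a) *In the setting of Theorem 3.7(b), a.s.,*

$$\limsup_nK(m,\hat m_n)\le K^*+\limsup_nw_n\log N_n.$$

(b) *In the setting of Theorem 3.7(c), if $\log N_n=O(n^\tau)$ with $0<\tau<1$, then a.s.*

$$\limsup_nK(m,\hat m_n)\le K^*-\log(1-\tau).$$

*Proof.* Each run has the law of the original one. By convexity and a union bound, $\mathsf P\{K(m,\hat m_n)>K^*+\varepsilon\}\le N_nP_n(\varepsilon)$. By Theorem 3.7, this is summable in case (a) when $\varepsilon>\limsup w_n\log N_n$, and in case (b) when $\beta_\varepsilon>\tau$. □

### 5.2 Choosing the support of a finite mixture

The method of [13, Section 5.1] searches over the subsets of a fixed grid. We can let the grid grow polynomially with $n$. Let $\Theta_n\subset\Theta$ be nonrandom finite sets. For nonempty $\xi\subset\Theta_n$, let $m_{n,\xi}$ be the estimate obtained from $X_1,\ldots,X_n$ when the initial guess is uniform on $\xi$. Let $K^*_\xi$ be the smallest divergence from $m$ among mixtures supported on $\xi$.

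**Corollary 5.2.** *In the setting of Theorem 3.7(b), if $|\Theta_n|=o(n^\gamma)$, then*

$$\max_{\emptyset\ne\xi\subset\Theta_n}\{K(m,m_{n,\xi})-K^*_\xi\}\to0\quad\text{a.s.}$$

*Proof.* Follow the proof of Theorem 3.7(b), with $G$ a minimizer on $\xi$. Its divergence from the uniform initial guess is at most $\log|\Theta_n|=o(W_n)$, so (3.8) holds uniformly in $\xi$. The other terms depend only on $B$ and the weights. Hence, for large $n$ and every $\xi$, an excess above $\varepsilon$ has probability at most $e^{-\varepsilon/(2w_n)}$. This remains summable after multiplication by $2^{|\Theta_n|}$. □

So, whatever rule selects the support, the fitted mixture is asymptotically as good as the best mixture on the selected support.

## 6 Discussion

The moment condition behind the convergence theorem of [13] is enough for exponential inequalities. The worst-case constants $\varepsilon$, $\beta_\varepsilon$ and $A_\varepsilon$ do not involve the kernel, the size of $\Theta$ or the value of $B$. Since correctly specified two-component models already approach them, neither mis-specification nor an infinite parameter space makes them worse. The model does affect how large $n$ must be, through $B$ and $K(G,F_0)$ in (3.7).

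The optimality proved here is a worst-case property, and a particular model may have lighter tails. We have not determined the exact exponent for a given kernel, even in Example 4.5. For general nonincreasing weights, our upper and lower bounds use values of $\beta$ on opposite sides of $\beta_\varepsilon$, and we have not matched the constants $c$ and $C$. Finally, we have replaced A4 by A4⁻ only for $w_n\sim a/n$, and we do not know whether Theorems 3.7(b) and 4.3(a) keep their constants under the weaker condition.

## References

[1] Bajović, D., Jakovetić, D., and Kar, S. (2022). Large deviations rates for stochastic gradient descent with strongly convex functions. arXiv:2211.00969.

[2] Dixit, V. and Martin, R. (2021). Revisiting consistency of a recursive estimator of mixing distributions. arXiv:2110.02465, version of October 2021.

[3] Dixit, V. and Martin, R. (2023). Anytime valid and asymptotically optimal inference driven by predictive recursion. arXiv:2309.13441.

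[4] Favaro, S. and Fortini, S. (2026). Merging of Bayes and quasi-Bayes empirical Bayes procedures for Poisson compound decisions. arXiv:2607.02340.

[5] Frikha, N. and Menozzi, S. (2012). Concentration bounds for stochastic approximations. *Electron. Commun. Probab.* **17**, no. 47, 1–15.

[6] Ghosh, J. K. and Tokdar, S. T. (2006). Convergence and consistency of Newton's algorithm for estimating mixing distribution. In *Frontiers in Statistics*. Imperial College Press, London, 429–443.

[7] Hult, H., Lindhe, A., Nyquist, P., and Wu, G.-J. (2025). A weak convergence approach to large deviations for stochastic approximations. arXiv:2502.02529.

[8] Komlós, J. and Révész, P. (1972). On the rate of convergence of the Robbins-Monro method. *Z. Wahrsch. Verw. Gebiete* **25** 39–47.

[9] Kornowski, G. and Shamir, O. (2026). Gradient descent's last iterate is often (slightly) suboptimal. arXiv:2604.13870.

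[10] Liu, Z. and Zhou, Z. (2024). Revisiting the last-iterate convergence of stochastic gradient methods. In *International Conference on Learning Representations*. arXiv:2312.08531.

[11] Martin, R. (2012). Convergence rate for predictive recursion estimation of finite mixtures. *Statist. Probab. Lett.* **82** 378–384.

[12] Martin, R. and Ghosh, J. K. (2008). Stochastic approximation and Newton's estimate of a mixing distribution. *Statist. Sci.* **23** 365–382.

[13] Martin, R. and Tokdar, S. T. (2008). Kullback-Leibler projections, estimation of mixing distributions and applications. Tech. Rep. 08-06, Department of Statistics, Purdue University.

[14] Martin, R. and Tokdar, S. T. (2009). Asymptotic properties of predictive recursion: robustness and rate of convergence. *Electron. J. Stat.* **3** 1455–1472.

[15] Newton, M. A. (2002). On a nonparametric recursive estimator of the mixing distribution. *Sankhyā* **A 64** 306–322.

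[16] Orseau, L., Lattimore, T., and Legg, S. (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*. arXiv:1901.02230.

[17] Tokdar, S. T., Martin, R., and Ghosh, J. K. (2009). Consistency of a recursive estimate of mixing distributions. *Ann. Statist.* **37** 2502–2522.

[18] Woodroofe, M. (1972). Normal approximation and large deviations for the Robbins-Monro process. *Z. Wahrsch. Verw. Gebiete* **21** 329–338.

[19] Zamani, M. and Glineur, F. (2023). Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134.
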